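# Sampling Is Enough: Instance-Optimal Weak and Strong Verification for Multi-Step Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that reasons over many steps must decide which partial solution to extend, guided by a cheap *weak verifier*, and which to submit to an expensive *strong verifier*. We study these decisions jointly, for reasoning trees with one correct solution and a strong verifier that judges partial solutions. Our main theorem is that, when the weak scores are calibrated under search, one simple sampling rule costs at most a universal constant times as much as the best adaptive policy. The constant is independent of the language model, the quality of the weak verifier, the depth, the branching factor and the price of a strong call. The rule sees only the scores, while the competing policy may know the whole distribution. If the strong verifier also locates the first error, the constant is 4. In a stationary model we find the exact exponent with which the optimal cost grows in the price. It depends on the *hindsight* of the weak verifier as well as its sharpness. Finally, we remove calibration. On an arbitrary stream of problems, an online algorithm is within a constant factor of the best policy in any finite class of local search policies, plus an overhead logarithmic in the size of the class.

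## 1 Introduction

Long chains of reasoning are usually built with two sources of feedback. A process reward model or LLM judge scores every step cheaply, but makes mistakes. An expert or an exact tool can be trusted, but can be consulted only rarely.

Kiyani, Noorani, Pappas and Hassani [1] formalized these sources as weak and strong verification. They asked whether the reliability of checking every step can be retained while checking only a few. For a single decision with a calibrated score, they showed that two thresholds are optimal. For arbitrary streams, they controlled the rates of wrong acceptances and wrong rejections.

Those guarantees concern individual verdicts, and do not bound the cost of reaching a correct solution. Inside a search, verdicts interact. One strong call can confirm a long prefix or remove a whole subtree, and an error missed now may be exposed by the weak scores later. The optimal policy solves a control problem whose state is the entire explored tree. This leads to our question:

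> *Can one rule, using only the weak scores, decide what to extend and what to verify nearly as well as the best policy designed for the given model and verifier?*

We prove that such a rule exists. Our contributions are as follows.

(1) In Section 3, we formulate *weak–strong search policies*, which choose both what to generate and what to verify. They are charged for the total cost of obtaining a verified solution.

(2) In Section 4, we determine the optimal cost exponent in a stationary model. The necessary fraction of strong calls vanishes when hindsight exceeds the weak verifier's residual uncertainty. It stays positive when hindsight falls short of it.

(3) In Section 5, we prove the main result. The algorithm Sample-and-Check is within a universal constant of every policy, for every calibrated weak verifier (Theorem 5.1).

(4) In Section 6, we give a distribution-free counterpart. Its benchmark is the cost that each competing policy would have incurred had it run the search itself.

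## 2 Related Works

**Weak and strong verification.** Online control of individual verdicts was introduced for this setting in [1] and extended to pools of weak verifiers in [2]. The closest result to ours is by Dughmi, Haghifam and Kalayci [3]. For independently sampled complete responses with monotone scores, they come within a constant factor of the distribution-aware optimum. Their model allows many correct responses, but has no partial solutions: each strong call concerns one candidate. Balcan et al. [4] learn step-level verifiers online from first-error feedback and bound their mistakes.

**Guided tree search.** Known guarantees include expansion bounds for policy-guided search [5], search with noisy advice [6], and generalization bounds for learned heuristics [7]. Sampling the frontier from the posterior is Thompson sampling, for which Greshler et al. [8] prove a Bayesian regret bound in tree search. To our knowledge, no constant-factor comparison with all adaptive search-and-verification policies was previously known.

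**Techniques.** Exchangeability of the truth and a posterior sample is the standard tool for Thompson sampling [9]. Our pairwise charging is modeled on the analysis of round-robin scheduling [10, 11]. The exponent in Section 4 comes from the Pareto law of sequential decoding, and our lower bound adapts the guessing arguments of [12, 13]. What is new there is the priced strong verifier. Section 6 uses maximal lotteries [14] and exponential weights [15].

## 3 Weak–Strong Search Policies and Metrics

**Reasoning trees.** An *instance* is a finite rooted tree with one distinguished leaf $\gamma$, the correct solution. The root is the prompt and has at least two children. Every other node $v$ is a partial solution, labeled with its text and a weak score $Z_v>0$. We write $u\preceq v$, and say that $v$ is *under* $u$, if $u$ is $v$ or an ancestor of $v$. A node $v$ is *correct* if $v\preceq\gamma$, and *wrong* otherwise. For a set $A$ of nodes, $Z(A)=\sum_{v\in A}Z_v$.

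Filling a uniquely solvable Sudoku one cell at a time is an example. Any reasoning procedure, however many valid answers it has, also defines an instance once its randomness is fixed. Its nodes are sequences of accept/reject verdicts, and $\gamma$ is the run in which every verdict is the strong verifier's. In that instance a strong call audits a transcript of verdicts.

**Actions.** The root's children are visible at the start. There are two actions.

- **Expand** a visible non-leaf node, at cost $1$. This reveals its children, their labels, and which of them are leaves.
- **Query** a visible node, at cost $c\ge1$. The strong verifier says whether it is correct.

We also consider *first-error feedback*, in which a query additionally returns the first wrong node on the queried path.

The labeled part of the tree revealed so far is the *view* $\tau$. Its *frontier* $\partial\tau$ consists of the unexpanded visible nodes, including leaves. Exactly one frontier node is correct. A frontier node is *live* if its being correct is consistent with all answers so far.

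**Policies and cost.** A policy $\sigma$ is any adaptive, possibly randomized, rule for choosing actions. It *succeeds*, and stops, when it queries $\gamma$. It may also give up. If it makes $N$ expansions and $K$ queries, then
$$\mathrm{cost}(\sigma)=N+cK .$$
We require $K\ge1$. A policy that would return an unverified answer is included by charging it one query for that answer.

The *Strong-Only* policy queries the children of each correct node until it finds the correct one. With depth $H$ and at most $b$ children per node, it costs at most $H(1+bc)$.

## 4 Fundamental Tradeoffs of Weak–Strong Search

A search compares the scores of different partial solutions. We therefore ask that those comparisons be calibrated.

**Assumption 4.1 (Calibration under search).** The instance is drawn from a finitely supported distribution. For every view $\tau$ of positive probability and every $v\in\partial\tau$,
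$$\Pr[v\text{ is correct}\mid\text{the instance extends }\tau]=Z_v/Z(\partial\tau).$$

This is stronger than calibration of each score separately. It does not require independence, stationarity or informative scores.

**A stationary model.** Take a complete $b$-ary tree of depth $H$, with $b\ge2$. Expanding a node reveals an observation $o$ from a finite set. At a correct node, the observation and the index $j$ of the correct child have joint law $P(o,j)>0$. At a wrong node, the observation has law $Q(o)>0$. Each node makes a fresh draw.

Let $Z_v$ be the product of the ratios $A_j(o)=P(o,j)/Q(o)$ along the path to $v$. Bayes' rule gives Assumption 4.1. Writing $P(o)$ for the marginal, define
$$h=\mathbb E_P\Big[\ln\frac1{P(j\mid o)}\Big],\qquad D=\mathbb E_P\Big[\ln\frac{P(o)}{Q(o)}\Big],\qquad m(\theta)=\sum_{o,j}Q(o)A_j(o)^\theta .$$
A small $h$ means that the verifier is *sharp* about the next step. The *hindsight* $D$ measures how different its output looks once an error has been made. Since $m(0)=b$ and $m(1)=1$, the equation $m(\theta)=1$ has a smallest root $\theta^\star\in(0,1]$.

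**Theorem 4.2 (Optimal cost exponent).** *In the stationary model, let $\mathrm{OPT}_H(c)$ be the least expected cost of a policy that always succeeds. As $c\to\infty$, both $\liminf_H\mathrm{OPT}_H(c)/H$ and $\limsup_H\mathrm{OPT}_H(c)/H$ equal*
$$c^{\,\kappa+o(1)},\qquad \kappa=\max\{0,\;2-1/\theta^\star\}.$$
*Moreover, $\kappa<1$ if and only if $D>h$. If $D<h$, every policy that always succeeds makes at least $(h-D)H/\ln2$ queries in expectation, however many expansions it uses.*

*Interpretation.* Strong-Only has exponent $1$. When $D>h$, the same perfect reliability is available with $c^{\kappa-1+o(1)}$ queries per step, which tends to zero. Changing $Q$ while holding $P$ fixed leaves the verifier's behavior on correct prefixes unchanged, yet can move it across the threshold.

> **Takeaway.** Over long horizons, calibration and sharpness do not determine the value of a weak verifier. Strong verification can be made rare when the evidence left behind by an error outweighs the uncertainty about each new step.

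## 5 Sample-and-Check and Guarantees

We now drop stationarity and use only Assumption 4.1. Let $S$ be the total score of the live nodes, and let $\pi$ give probability $Z_u/S$ to each live node $u$. For a visible node $y$, let $\pi(y)$ be the total probability of the live nodes under $y$. The nodes with $\pi(y)>1/2$ form a path from the root.

> **Algorithm 1: Sample-and-Check (SAC).** Repeat until a query confirms a leaf.
>
> - With probability $c/(c+1)$, play a **weak round**. Draw $U\sim\pi$. If $U$ is not a leaf, expand it. If it is a leaf, query it with probability $1/c$.
> - Otherwise, play a **check**. Let $y$ be the deepest node with $\pi(y)>1/2$. Draw $U$ from $\pi$ restricted to the live nodes under $y$. Query $y$. If $y$ is correct and $y\ne U$, also query the child $x$ of $y$ with $x\preceq U$.
>
> **With first-error feedback**, use the following round instead. Draw $U\sim\pi$. Query it with probability $1/(c+1)$. Otherwise expand it, unless it is a leaf.

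**Algorithm design.** A coin decides *when* to verify, so that comparable amounts are spent on the two verifiers. The scores decide *where*. The algorithm always ends with a verified solution, even if the scores are not calibrated.

**Theorem 5.1 (Instance optimality).** *Suppose Assumption 4.1 holds. For every $c\ge1$ and every policy $\sigma$, run on the same instance with independent randomness,*
$$\mathbb E\big[\mathrm{cost}(\mathrm{SAC})\,\mathbf 1\{\sigma\text{ succeeds}\}\big]\le 500\;\mathbb E[\mathrm{cost}(\sigma)].$$
*If both receive first-error feedback, the constant $500$ can be replaced by $4$.*

We have not optimized the constant $500$. The theorem has three immediate consequences.

- **Cost.** SAC is within a constant factor of the best policy that always succeeds. In particular, it attains the exponent of Theorem 4.2.
- **Accuracy.** If $\sigma$ succeeds with probability $1-\epsilon$, then SAC finishes within budget $500\,\mathbb E[\mathrm{cost}(\sigma)]/\delta$ with probability at least $1-\epsilon-\delta$. This covers beam search, Monte Carlo tree search and threshold rules, however they are tuned.
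- **The whole tradeoff.** Suppose some policy always succeeds, with $n$ expansions and $k$ queries on average. Then SAC with $c=\max\{1,n/k\}$ uses $O(n+k)$ expansions and $O(k)$ queries on average.

**Why sampling suffices.** Under calibration, the sampled node and the correct frontier node are exchangeable. Any competitor is therefore as likely to work on the sample first as on the correct node first. This lets us charge SAC's work to the competitor.

With first-error feedback, that essentially completes the proof. With binary answers, SAC may spend many checks on regions that the competitor has already eliminated. We show that the outcomes of those checks could be predicted from a short description of the competitor's run, and that calibration limits how often such predictions can be right.

## 6 Distribution-Free Guarantees

We now remove calibration. Instances arrive one at a time, and each may depend arbitrarily on what happened earlier.

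A *local policy* $f$ orders the nodes, with parents before children, and flags some nodes, including all leaves. The flag of a node, and the relative order of two nodes, must be computable from any view that contains them. The policy visits the non-root nodes in order, skipping those that its answers have ruled out. It queries a node if it is flagged, and then expands it unless it was refuted or is a leaf.

Best-first search with any scoring model is local. So is a two-threshold rule with backtracking, which flags intermediate scores and postpones low ones.

**Theorem 6.1 (Arbitrary streams).** *Let $\Pi$ be a finite class of local policies, and let $L$ be a known bound on the cost of Strong-Only on any one instance. There is an online algorithm, using binary feedback, that solves every instance and satisfies, for every $T$,*
$$\mathbb E\sum_{i=1}^T\mathrm{cost}_i(\mathrm{ALG})\le 56\;\mathbb E\min_{f\in\Pi}\sum_{i=1}^T\mathrm{cost}_i(f)+160\,L\ln|\Pi| .$$

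Here $\mathrm{cost}_i(f)$ is the cost of $f$'s own run on instance $i$, which the learner generally never sees. The overhead equals the cost bound for verifying every step of $O(\log|\Pi|)$ problems. The algorithm, given in Appendix A.4, replaces the posterior by a lottery over live nodes that at least ties with each live node in a weighted vote of the policies.

## 7 Discussion and Future Work

Under calibration, sophisticated search and careful timing of strong calls improve on sampling by at most a constant factor. Larger gains must come from a better generator or weak verifier.

The model has two main restrictions. It has a single correct solution, whereas with several the task also involves choosing the one that is cheapest to complete. It also charges a flat price for judging a prefix, so it does not cover a verifier that certifies only one step at a time. Extending instance optimality beyond these restrictions remains open. Our results are theoretical, and measuring the hindsight of real process reward models is a natural next step.

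# Appendix A: Proofs

## A.1 Two consequences of calibration

Consider any randomized procedure that expands nodes and asks whether the correct frontier node belongs to sets of its choice. Both kinds of feedback have this form. Let $\mathcal W$ be the set of frontier nodes consistent with its answers, and let $W=Z(\mathcal W)$.

**Claim A.1 (Posterior and martingales).** *Given the procedure's history:*

1. *Each $v\in\mathcal W$ is correct with probability $Z_v/W$.*
2. *If a node of $\mathcal W$ is expanded, changing $W$ to $W'$, then $\mathbb E[W/W']=1$.*
3. *If a frontier node $u\notin\mathcal W$ is expanded, its children have expected total score $Z_u$.*

*Proof.* Put $q(\tau)=\Pr[\text{the instance extends }\tau]/Z(\partial\tau)$. Assumption 4.1 says that
$$\Pr[\text{the instance extends }\tau,\ v\text{ is correct}]=q(\tau)Z_v\qquad(v\in\partial\tau).\tag{1}$$
A history occurs exactly when the coins fall as recorded, the instance extends the view, and the correct frontier node lies in $\mathcal W$. This gives part 1.

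Let $\tau'$ range over the results of expanding $u$, and put $\mu(\tau')=q(\tau')/q(\tau)$. There is a frontier node $v\ne u$, because the root has at least two children. Summing (1) over $\tau'$ for this $v$ shows that $\mu$ is a probability distribution. Summing (1) over $\tau'$ and over the children of $u$ shows that their total score has $\mu$-mean $Z_u$. Finally, by (1), the result $\tau'$ has conditional probability $\mu(\tau')W'/W$. Parts 2 and 3 follow, since $W'=W$ when $u\notin\mathcal W$. ∎

Condition on the coins of $\sigma$, so that $\sigma$ is deterministic. Fix a history of SAC and two distinct live nodes $u,v$. Let $B_u$ and $B_v$ be the subtrees containing them that are rooted at children of their deepest common ancestor.

Run $\sigma$ until it first expands $u$ or $v$, or makes a query whose answer depends on which of the two is correct. Up to that action, its run is the same whether $u$ or $v$ is correct. Such a query must lie in $B_u\cup B_v$. Write

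- $u\lhd_e v$ if that action is the expansion of $u$;
- $u\lhd_q v$ if that action is a query in $B_u$.

Let $V$ denote SAC's correct frontier node. If $\sigma$ succeeds, it expands or queries $V$. In that case, for every live $u\ne V$, one of $u\lhd_eV$, $u\lhd_qV$, $V\lhd_eu$, $V\lhd_qu$ holds.

**Claim A.2 (Swap).** *Fix a history of SAC, a set $\Lambda$ of live nodes, and a symmetric set $\mathcal R$ of ordered pairs of distinct nodes of $\Lambda$. Draw $U\in\Lambda$ in proportion to $Z$. For each $\lhd\in\{\lhd_e,\lhd_q\}$, conditionally on the history,*
$$\Pr[(U,V)\in\mathcal R,\ U\lhd V]=\Pr[(U,V)\in\mathcal R,\ V\lhd U].$$

*Proof.* Fix $(u,v)\in\mathcal R$. Let $\tau'$ be the union of SAC's view with $\sigma$'s view just before the action above. The event $u\lhd v$ is a disjoint union of events of the form "the instance extends $\tau'$", and each such $\tau'$ has both $u$ and $v$ on its frontier. Applying (1) to each one gives, conditionally on the history,
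$$Z_u\Pr[V=v,\ u\lhd v]=Z_v\Pr[V=u,\ u\lhd v].$$
Divide by $Z(\Lambda)$ and sum over $(u,v)\in\mathcal R$. ∎

## A.2 Proof of Theorem 5.1

**Notation and setup.** Let $\mathcal E$ be the event that $\sigma$ succeeds. It is determined by the instance. Write $\mathbb E_{\mathcal E}[X]=\mathbb E[X\mathbf 1_{\mathcal E}]$. Let $N$ and $K$ count the expansions and queries of $\sigma$, and put
$$\bar n=\mathbb E[N]/c,\qquad \bar k=\mathbb E[K]\ge1 .$$
Thus $\mathbb E[\mathrm{cost}(\sigma)]=c(\bar n+\bar k)$. The number of rounds of SAC has finite mean. Indeed, the trees have bounded size, and with probability bounded below each round expands a node, removes a live leaf, or stops.

### First-error feedback

On $\mathcal E$, every round has $U=V$ or satisfies one of the four relations above. We count three kinds of rounds.

- If $U=V$ is not a leaf, or $U\lhd_eV$, then $\sigma$ expands $U$. Each such node is drawn in at most $(c+1)/c$ rounds in expectation.
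- If $U\lhd_qV$, then $U$ lies in a maximal wrong subtree that contains a query of $\sigma$. Each draw from this subtree eliminates all of it with probability $1/(c+1)$. So each such subtree accounts for at most $c+1$ rounds in expectation.
- The rounds with $U=V=\gamma$ also number at most $c+1$ in expectation. On $\mathcal E$, charge them to $\sigma$'s query of $\gamma$.

Together these contribute at most $(c+1)(\bar n+\bar k)$. By Claim A.2, the rounds with $V\lhd_eU$ or $V\lhd_qU$ contribute at most as much again. Each round has expected cost at most $2c/(c+1)$, so the total is at most $4c(\bar n+\bar k)$.

### Binary feedback

The type of each round is chosen independently of the instance and the past. Hence, for any $\phi_t\ge0$ determined by the instance and the history before round $t$,
$$\mathbb E\sum_{\text{weak rounds}}\phi_t=c\;\mathbb E\sum_{\text{checks}}\phi_t.\tag{2}$$
Let $J$ be the number of checks. A weak round has expected cost $1$, and a check costs at most $2c$. Therefore
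$$\mathbb E_{\mathcal E}[\mathrm{cost}(\mathrm{SAC})]\le3c\,\mathbb E_{\mathcal E}[J].\tag{3}$$

On $\mathcal E$, make two definitions at the start of each round. Let $k$ be the number of queries that $\sigma$ makes before expanding $V$, with $k=K$ if $V=\gamma$. It never decreases from round to round. Let $C$ be the set of live nodes $u$ such that
$$\mathbf 1\{z\preceq u\}=\mathbf 1\{z\preceq V\}\quad\text{for each of the first $k$ nodes $z$ queried by $\sigma$.}$$
Then $V\in C$, and $C=\{V\}$ if $V=\gamma$.

**Claim A.3 (Mass not yet eliminated by the competitor).** $\ \mathbb E_{\mathcal E}\sum_{\text{checks}}\pi(C)\le2\bar n+\bar k$.

*Proof.* By (2), it suffices to show that the weak rounds with $U\in C$ on $\mathcal E$ number at most $2\mathbb E[N]+c$ in expectation. Those with $U=V=\gamma$ contribute at most $c$, since each ends the run with probability $1/c$.

If $U\in C$ and $U\neq V$, no query separates $U$ from $V$ before $\sigma$ expands $V$. So $U\lhd_eV$ or $V\lhd_eU$. In a round with $U\lhd_eV$, or with $U=V\ne\gamma$, SAC expands a node that $\sigma$ also expands. There are at most $N$ such rounds. By Claim A.2, the rounds with $V\lhd_eU$ contribute at most another $\mathbb E[N]$. ∎

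Call a check *halving* if $y$ is wrong or $x$ is correct. The set $R$ of live nodes that it removes then has $\pi(R)\ge1/2$. On $\mathcal E$, each check has one of five types:

- (a) $y$ is the correct frontier node;
- (b) $y$ is correct and $x$ is wrong;
- (c) halving, with $R\subseteq C$;
- (d) halving, with $R$ meeting both $C$ and its complement;
- (e) halving, with $R\cap C=\emptyset$.

Let $M$ be the number of checks of type (e).

**Claim A.4 (Checks charged directly).** $\ \mathbb E_{\mathcal E}[J-M]\le8\bar n+5\bar k$.

*Proof.* Types (a) and (c) have $\pi(C)\ge1/2$. By Claim A.3, they contribute at most $4\bar n+2\bar k$.

A check has type (b) exactly when $U$ and $V$ lie under different children of $y$. This relation is symmetric. By Claim A.2, it suffices to double the expected number of such checks with $U\lhd_qV$ or $U\lhd_eV$.

- If $U\lhd_qV$, the check removes the subtree of $x$, which is a maximal wrong subtree containing a query of $\sigma$. This happens at most $K$ times.
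- If $U\lhd_eV$, then $U$ belongs to the set $G$ of live nodes that $\sigma$ expands. A check draws from $G$ with probability at most $2\pi(G)$. At most $N$ weak rounds draw from $G$, so (2) gives $\mathbb E\sum_{\text{checks}}\pi(G)\le\bar n$.

Type (b) therefore contributes at most $2\bar k+4\bar n$.

For type (d), pick $u\in R\cap C$ and $u'\in R\setminus C$. Some node $z$ queried by $\sigma$ has exactly one of $u,u'$ under it. So before the check, some but not all live nodes are under $z$. This is never true again. If $y$ is wrong, then $z$ is under $y$, and no live node remains under $z$. If $x$ is correct, then $z$ is not under $x$, while all later live nodes are under $x$. Each query of $\sigma$ thus accounts for at most one check of type (d), which contributes at most $\bar k$. ∎

It remains to bound $M$. Fix $p,\varepsilon\in(0,1)$.

**An observer.** We introduce an observer who watches SAC without affecting it, and runs a private copy of $\sigma$ on the same instance. It keeps a set $\mathcal W$ of SAC's live nodes, initially all of them. When SAC expands a node of $\mathcal W$, that node is replaced by its children. When SAC's answers eliminate a node, it leaves $\mathcal W$.

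Just before each check, the observer *advances* its copy. It tosses a coin with heads probability $p$ until the first tail. For each head, it runs the copy through its next query, and answers that query with a fair random guess. During an advance, it deletes nodes from $\mathcal W$ in two ways.

- Before the copy expands a node of $\mathcal W$, that node is deleted.
- When the copy queries $z$ and the guess is $\beta\in\{0,1\}$, every $u$ with $\mathbf 1\{z\preceq u\}\ne\beta$ is deleted.

The observer *fails*, and stops, if it deletes $V$ or if the copy halts before a requested query.

Each deletion is a question about the correct frontier node. So, until failure, SAC and the observer together form a procedure as in Claim A.1. Its view is the union of their views, and its consistent set is exactly $\mathcal W$.

We use the following notation for check $j$.

- $S_j$ and $S_j^+$ are SAC's total live score just before and just after the check.
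- $W_j^-$, $W_j$ and $W_j^+$ are the values of $Z(\mathcal W)$ before the advance, after the advance, and after the check.
- Once $U$ is drawn, the possible outcomes of the check partition the live nodes into at most three classes. Put $r_j=2$ if $\mathcal W$ lies inside one class of total score at most $S_j/2$, and $r_j=1$ otherwise.

Define
$$\zeta_j=r_j\,\frac{S_j^+}{S_j}\,\frac{W_j}{W_{j+1}^-}\quad(j<J),\qquad\zeta_J=0,\qquad Y=\prod_{j\le J}\frac{W_j^-}{W_j}\cdot\frac{\zeta_j+\varepsilon}{1+\varepsilon},$$
with $Y=0$ if the observer fails.

**Claim A.5 (The observer cannot beat calibration).** $\ \mathbb E[Y]\le1$.

*Proof.* By Claim A.1(1), a deletion that would change $W$ to $W'$ is survived with probability $W'/W$. The copy's expansions leave $W$ unchanged. Hence $\mathbf 1\{\text{no failure}\}\,W_j^-/W_j$ has conditional mean at most $1$ at the start of the advance.

At the check, the class $A$ is the outcome with probability $Z(A\cap\mathcal W)/W_j$. Thus, given the joint history and $U$,
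$$\mathbb E\Big[r_j\frac{S_j^+}{S_j}\frac{W_j}{W_j^+}\Big]=r_j\sum_{A:\,A\cap\mathcal W\neq\emptyset}\frac{Z(A)}{S_j}\le1 .$$

During the weak rounds that follow, $\mathbf 1\{\text{SAC is still running}\}/W$ is a supermartingale. For expansions this is Claim A.1(2). For queries of leaves it is the same calculation as for deletions. So $\zeta_j$ has conditional mean at most $1$ at the start of the check.

The successive factors of $Y$ are therefore nonnegative with conditional mean at most $1$. Fatou's lemma completes the proof. ∎

On $\mathcal E$, let $k_j$ and $C_j$ be the values of $k$ and $C$ at check $j$, with $k_0=0$. Call the observer *lucky* if it tosses exactly $k_j-k_{j-1}$ heads before each check $j$, and all its guesses are true. Given the instance and SAC's coins, this has probability at least $(1-p)^J(p/2)^K$.

At check $j$, a lucky observer has replayed the true run of $\sigma$ through query $k_j$. That part of the run does not expand $V$, and all its answers agree with $V$. So a lucky observer never fails. Moreover, $\mathcal W\subseteq C_j$. To see this, note that a node surviving a guess about $z$ is unexpanded in the joint view at that time, so its descendants inherit its value of $\mathbf 1\{z\preceq\cdot\}$.

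From now on, $W_j$, $W_j^-$, $r_j$ and $\zeta_j$ refer to the lucky observer, and $Y^\star$ is its value of $Y$. We have shown that
$$\mathbb E_{\mathcal E}\big[(1-p)^J(p/2)^K\,Y^\star\big]\le1,\qquad X_j:=\frac{W_j}{S_j}\le\pi(C_j).\tag{4}$$
At a check of type (e), $\mathcal W$ lies in the surviving class, so $r_j=2$.

Next we control the growth of wrong scores between checks. Consider the live nodes that are wrong just after check $j$. Let $\xi_jS_j^+$ be the total live score under them at the next check, or at termination. Reveal $V$ after every round, in addition to SAC's history, and ignore the observer. By Claim A.1(3), this total score is a nonnegative supermartingale that starts below $S_j^+$. So $\xi_j$ has conditional mean at most $1$, and
$$\mathbb E[\Xi]\le1,\qquad\text{where }\ \Xi:=\prod_{j\le J}\frac{\xi_j+\varepsilon}{1+\varepsilon}.\tag{5}$$

**Claim A.6 (Telescoping).** *On $\mathcal E$,*
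$$M\ln2\le\ln Y^\star+\ln\Xi+2J\ln(1+\varepsilon)+\frac{2}{e\varepsilon^2}\sum_{j\le J}X_j .$$

*Proof.* Put $X_j^-=W_j^-/S_j$ for $j\le J$, and $X_{J+1}^-=1$. Note that $X_1^-=1$.

Let $j<J$. Until the next advance, every live node under the correct frontier node of check $j$ belongs to $\mathcal W$. Hence $S_{j+1}\le W_{j+1}^-+\xi_jS_j^+$. Multiplying by $r_jX_j/W_{j+1}^-$ gives
$$r_j\frac{X_j}{X_{j+1}^-}\le2X_j+\xi_j\zeta_j\le(\xi_j+\varepsilon)(\zeta_j+\varepsilon)\max\{1,\,2X_j/\varepsilon^2\}.$$
This also holds for $j=J$. Now multiply over $j$. On the left, $\prod_jr_j\ge2^M$ and $\prod_jX_j/X_{j+1}^-=\prod_jW_j/W_j^-$. Take logarithms and use $\ln\max\{1,z\}\le z/e$. ∎

**Combining the bounds.** Applying $\ln z\le z/e$ to (4) and (5) gives
$$\mathbb E_{\mathcal E}[\ln Y^\star]\le\frac1e+\mathbb E_{\mathcal E}[J]\ln\frac1{1-p}+\bar k\ln\frac2p,\qquad\mathbb E_{\mathcal E}[\ln\Xi]\le\frac1e .$$
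Insert these and Claims A.3 and A.4 into Claim A.6:
$$\Big(\ln2-2\ln(1+\varepsilon)-\ln\frac1{1-p}\Big)\mathbb E_{\mathcal E}[J]\le(8\bar n+5\bar k)\ln2+\frac2e+\bar k\ln\frac2p+\frac{2(2\bar n+\bar k)}{e\varepsilon^2}.$$
Take $\varepsilon=1/5$ and $p=1/20$. The coefficient on the left exceeds $0.277$. Since $\bar k\ge1$, the right side is at most $43(\bar n+\bar k)$. So $\mathbb E_{\mathcal E}[J]\le156(\bar n+\bar k)$, and (3) bounds the cost by $468\,c(\bar n+\bar k)$. Averaging over the coins of $\sigma$ proves the theorem. ∎

## A.3 Proof of Theorem 4.2

Let $\gamma_i$ be the correct node at depth $i$. Let $\mathbb E_Q$ denote expectation when every observation is drawn from $Q$. The function $m$ is strictly convex, and $m'(1)=\mathbb E_P[\ln A_j(o)]=D-h$. So $\theta^\star<1$ if and only if $D>h$, and in that case $m<1$ on $(\theta^\star,1)$.

**Queries when $D<h$.** Reveal all observations for free, and condition on the policy's coins. Its answer strings then form a prefix-free code for $\gamma$. So $\mathbb E[K]\ln2$ is at least the conditional entropy of $\gamma$, which is $\mathbb E\ln(\Sigma/Z_\gamma)$ with $\Sigma$ the total score of the leaves. Now $\Sigma$ is the likelihood ratio of the observations against the all-$Q$ law, so $\mathbb E\ln\Sigma\ge0$. Also $\mathbb E\ln Z_\gamma=H(D-h)$. The stated bound follows.

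**Upper bound.** Strong-Only handles $\theta^\star=1$. Otherwise, fix $\rho\in(0,1]$ with $\rho<1/\theta^\star-1$. Choose $\theta\in(\theta^\star,1)$ with $1-\theta\rho>\theta^\star$.

Proceed in stages. From a node known to be correct, make up to $\lfloor c\rfloor$ expansions, each at the highest-scoring non-leaf frontier node under it. Then identify the correct frontier node, and start the next stage there. Identification takes $O(b\log(bc))$ queries, because among two or more candidates some node has between a $1/(2b)$ and a $1/2$ fraction of them under it.

Each stage starts on a fresh copy of the model, so call its starting node $\gamma_0$. Fix an integer $\ell$, truncated to the remaining depth. Let $N_k$ count the wrong nodes that branch off at $\gamma_k$ and are expanded before $\gamma_\ell$ is revealed. Each of them has score at least $Z_{\gamma_i}$ for some $i>k$. Hence
$$N_k\le\Big(\sum_{v\text{ branching off at }\gamma_k}(Z_v/Z_{\gamma_k})^\theta\Big)\max_{i>k}(Z_{\gamma_k}/Z_{\gamma_i})^\theta .$$
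Given the correct path and its observations, the sum has mean at most $C_1=b\max_{o,j}A_j(o)^\theta/(1-m(\theta))$. Also $\mathbb E_P[A_j(o)^{-s}]=m(1-s)$. Jensen's inequality therefore gives
$$\mathbb E[N_k^\rho]\le C_1^\rho\sum_{d\ge1}m(1-\theta\rho)^d=:C_2<\infty .$$
By subadditivity of $z^\rho$ and Markov's inequality,
$$\Pr\Big[\ell+\sum_{k<\ell}N_k>c\Big]\le\ell(1+C_2)c^{-\rho}.$$
Take $\ell=\lfloor c^\rho/(2+2C_2)\rfloor$. With probability at least $1/2$, each stage then advances $\ell$ steps or reaches $\gamma$. A stage costs $O(c\log c)$, so the cost per step is $O(c^{1-\rho}\log c)$ as $H\to\infty$. Let $\rho$ tend to $\min\{1,1/\theta^\star-1\}$.

**Lower bound.** The cost per step is at least $1$. Fix $\theta\in(0,\theta^\star)$, so that $m(\theta)>1$ and $a:=-m'(\theta)/m(\theta)>0$.

We use Biggins' theorem [16] on the infinite $b$-ary tree with all observations drawn from $Q$. It states that, almost surely,
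$$\#\{v\text{ at depth }\ell:Z_v\ge e^{-a\ell}\}^{1/\ell}\longrightarrow\inf_{s\ge0}e^{sa}m(s),$$
provided the infimum exceeds $1$. By convexity of $\ln m$, the infimum here is $e^{\theta a}m(\theta)>e^{\theta a}$.

Take $\ell=\lceil\ln c/(\theta a)\rceil$. For large $c$, with $Q$-probability at least $1/2$, at least $2c$ nodes at depth $\ell$ have $Z_v\ge e^{-a}c^{-1/\theta}$.

For $i\ge1$ with $(i+1)\ell<H$, consider the segment of a policy's run that starts with the expansion of $\gamma_{i\ell}$ and ends just before that of $\gamma_{(i+1)\ell}$. These segments are disjoint. Condition on the policy's coins, on $\gamma_{i\ell}$, and on all observations outside its subtree. That subtree is a fresh copy of the model. Measure depths and scores relative to its root.

Let $F$ be the set of its depth-$\ell$ nodes that the policy expands within $\lceil c\rceil$ actions of the segment's start, before making any query. Then $|F|<c$, since the first action expands the subtree's root. If the segment costs less than $c$, then $\gamma_{(i+1)\ell}\in F$.

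The event $v\in F$ depends only on observations outside the subtree of $v$. Therefore $\Pr[v\text{ is correct},\,v\notin F]=\mathbb E_Q[Z_v\mathbf 1\{v\notin F\}]$. Summing over nodes at depth $\ell$,
$$\Pr[\text{the segment costs at least }c]\ge\mathbb E_Q\sum_{v\notin F}Z_v\ge\tfrac12\,e^{-a}c^{1-1/\theta}.$$
There are at least $H/\ell-2$ segments. So the cost per step is $\Omega(c^{2-1/\theta}/\log c)$ as $H\to\infty$. Let $\theta$ tend to $\theta^\star$. ∎

## A.4 Proof of Theorem 6.1

**Pending actions and votes.** Let $r$ be the deepest node that the algorithm has confirmed on the current instance, initially the root. For a live node $u$ and $f\in\Pi$, define the *pending action* $a_f(u)$ as follows. It queries the highest node that $f$ flags on the path to $u$ strictly below $r$. If there is no such node, it expands $u$.

For distinct live nodes $u,v$, let $e_f(u\mid v)$ be the highest node that $f$ flags on the path to $u$ strictly below their deepest common ancestor. If there is none, let it be $u$. Say that $u$ *beats* $v$ under $f$ if $e_f(u\mid v)$ precedes $e_f(v\mid u)$ in the order of $f$. Every node beats itself.

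For a distribution $w$ on $\Pi$, let $G(u,v)=\Pr_{f\sim w}[u\text{ beats }v]$. Then $G(u,v)+G(v,u)\ge1$. By the minimax theorem, there is a distribution $\pi$ on the live nodes with
$$\sum_u\pi(u)G(u,v)\ge1/2\qquad\text{for every live }v.\tag{6}$$
It can be computed from the current view by a linear program.

**Algorithm.** Start with $w$ uniform. On each instance, repeat the following round.

1. Compute $\pi$ satisfying (6), and independently draw $U\sim\pi$ and $g\sim w$.
2. If $a_g(U)$ is an expansion, perform it. If it is a query, perform it with probability $1/c$.

Stop when a leaf is confirmed or the amount $A$ spent on this instance reaches $L$. In the second case, finish with Strong-Only. Then $A\le L+c\le2L$, and the instance costs at most $2A$.

A performed action *settles* a pending action in three cases:

- they are the same expansion;
- the performed query confirms $z$, and the pending query is at some $z'\preceq z$;
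- the performed query refutes $z$, and the pending query is at some $z'$ under $z$.

A settled action is never pending again. Let $\lambda(f)$ be the total cost of the actions $a_f(U)$ settled in rounds where $U$ beats the correct frontier node $V$ under $f$. It can be computed once $\gamma$ is known. A settled action costs the same as the action performed, so $\lambda(f)\le A\le2L$. After the instance, update
$$w(f)\propto w(f)\,2^{-\lambda(f)/(2L)}.$$

**Claim A.7 (Losses are below counterfactual costs).** $\ \lambda(f)\le\mathrm{cost}(f)$.

*Proof.* Each action is settled at most once. So it suffices to show that if $U$ beats $V$ under $f$, then $a_f(U)$ occurs in $f$'s own run. Let $z$ be the node at which $a_f(U)$ acts. Since $f$ visits every correct non-root node, we may assume that $z$ is wrong. Then $U\ne V$ and $z=e_f(U\mid V)$.

No wrong proper ancestor of $z$ is flagged, so no refutation causes $f$ to skip $z$. Every flagged correct node that is not an ancestor of $z$, including $\gamma$, lies under $e_f(V\mid U)$, and hence comes after $z$. So no confirmation causes $f$ to skip $z$ or to stop before it. Thus $f$ visits $z$ and performs $a_f(U)$. ∎

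**Claim A.8 (Spending produces loss).** *Given the instance and $w$, we have $\mathbb E[A]\le20\,\mathbb E\sum_fw(f)\lambda(f)$.*

*Proof.* Each round has expected cost $1$. Fix its history and $U$. Among the policies under which $U$ beats $V$, let $p_0$, $p_+$ and $p_-$ be the weights of those whose pending action is an expansion, a query of a correct node, and a query of a wrong node.

Draw $f$ and $g$ independently from $w$. If both are in the first group, the action of $g$ settles that of $f$. All pending queries lie on the path to $U$. So if both are in the same one of the other two groups, symmetry shows that the action of $g$, if performed, settles that of $f$ with probability at least $1/2$. A query is performed with probability $1/c$ and costs $c$. The expected increase of $\sum_fw(f)\lambda(f)$ is therefore at least
$$p_0^2+\tfrac12p_+^2+\tfrac12p_-^2\ge\tfrac15(p_0+p_++p_-)^2=\tfrac15G(U,V)^2,$$
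by Cauchy–Schwarz. By (6) and Jensen's inequality, its mean over $U$ is at least $1/20$. Sum over rounds. ∎

**Exponential weights.** Let $w_i$ and $\lambda_i$ be the weights and losses on instance $i$. Since $2^{-x}\le1-x/2$ on $[0,1]$, comparing the total unnormalized weight with the weight of any one $f$ gives
$$|\Pi|^{-1}\,2^{-\sum_i\lambda_i(f)/(2L)}\le\exp\Big(-\frac1{4L}\sum_i\langle w_i,\lambda_i\rangle\Big).$$
By Claim A.7, on every realization,
$$\sum_i\langle w_i,\lambda_i\rangle\le2\ln2\cdot\min_{f\in\Pi}\sum_i\mathrm{cost}_i(f)+4L\ln|\Pi| .$$
Each instance costs at most $2A$. By Claim A.8, the algorithm's expected total cost is at most $40$ times the expectation of the left side. Since $80\ln2<56$, the theorem follows. ∎
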